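\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Short Proof of the Reformulation Theorem for\\ Risk-Limiting Dynamic Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Callaway and Tomlin design contracts for direct load control by replacing constraints on the mean and variance of each agent's payoff with two controlled states and a terminal constraint. Their main theorem states that a solution of the reformulated problem yields an optimal contract. This paper gives a short, direct proof in their model, which has a lognormal price, compact sets of load controls and square-integrable auxiliary controls. The proof covers any number of agents and either sign of the risk-aversion coefficient. It shows that the two problems have the same value, by combining martingale representation with one elementary truncation inequality. It does not presuppose that an optimal contract exists, and it supplies an integrability step that is missing from the original argument. An example shows that, for a risk-averse principal, the theorem does not extend to arbitrary running payoffs.
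\end{abstract}

\section{Introduction}

A load-serving entity that balances its customers' demand in a real-time market is exposed to both volatile prices and forecast errors. Yang, Callaway and Tomlin \cite{YCT} proposed to share this exposure through contracts. The entity (the principal) controls one load of each customer (an agent) and pays a compensation at the end of the period. In exchange, each agent is promised a lower bound on the mean of the payoff and an upper bound on its variance. To make the design problem accessible to dynamic programming, they encode the two promises in two additional states. Their main result \cite[Theorem 2]{YCT} is that optimizing over the enlarged system produces an optimal contract. A later article by the same authors treats variance-constrained risk sharing \cite{YCT17}. We have not checked its text, and all our comparisons are with \cite{YCT}.

Both additional states belong to established lines of work. The agent's continuation value serves as a state in Sannikov's model \cite{San}. The conversion of an expectation constraint into an almost sure constraint by a controlled martingale is due to Bouchard, Elie and Touzi \cite{BET}; see also \cite{BEI,BN}. Bouchard, Gnecco Heredia, Moreau and Pham \cite[Remark 2.3]{BGMP} note that the control of this martingale can be taken square integrable when the constrained quantity is square integrable. They also truncate that control, under smoothness and ellipticity assumptions and with a small relaxation of the constraint. Ekren and Nadtochiy \cite{EN} reduce discrete-time contracting problems with moral hazard to control problems without martingale representation, for contracts that give the agent a bounded utility. In the present problem the constrained quantity is a quadratic variation that is only known to be integrable, so these results do not directly apply.

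The proof in \cite{YCT} begins with a representation lemma and an if-and-only-if description of the admissible compensations. It then selects an optimal contract and runs two nested arguments by contradiction. Along the way it treats the quadratic variation of a square-integrable martingale as square integrable. That step requires a fourth moment, which the variance constraint does not provide.

Our proof compares the values of the two problems directly. We clip each agent's centered payoff to the interval $[-nk-D,\,k]$, where $n$ is the number of agents and $D$ depends on the price alone. The clipped payoffs have fourth moments and still obey the variance bounds, and the principal's loss vanishes as $k\to\infty$. Martingale representation then turns them into controls of the enlarged system. The preparatory characterization, the uniqueness statements, the proof that participation binds, the two contradictions and the selection of an optimal contract are all dispensed with. The reformulation and the two uses of martingale representation are taken from \cite{YCT}, and truncation is a routine device. The contribution is the choice of truncation levels and the short, complete proof that it gives in the model of \cite{YCT}.

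Section \ref{setting} recalls that model, and Section \ref{truncation} treats the truncation. Section \ref{design} proves the theorem and then explains why some such step is needed.

\section{The Setting}\label{setting}

\subsection{Price and Loads}

Let $W^0,\dots,W^n$ be independent standard Brownian motions on $[0,T]$. Write $W^{(i)}:=(W^0,W^i)$, and let $\{\mathcal F^{(i)}_t\}$ be its augmented filtration. The price $\lambda_t=e^{w_t}$ and the load states $x^i_t$ start from deterministic values and follow
\begin{equation}\label{dyn}
dw_t=r_0(\nu(t)-w_t)\,dt+\sigma_0(t)\,dW^0_t,\qquad dx^i_t=f_i(x^i_t,u^i_t)\,dt .
\end{equation}
The control $u^i$ is $\mathcal F^{(i)}_t$-progressively measurable and takes values in a nonempty compact set $\mathcal U^i\subset\mathbb R$. The function $f_i$ is continuous, is Lipschitz in $x$ uniformly in $u$, and satisfies $|f_i(x,u)|\le K(1+|x|+|u|)$.

\subsection{Payoff Functions}

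A \emph{contract} $(C,u)$ consists of controls $u^i$ and real $\mathcal F^{(i)}_T$-measurable compensations $C^i$, for $i=1,\dots,n$. The principal and agent $i$ receive
\begin{align*}
J^P[C,u]&:=\sum_{i=1}^n\Big(\int_0^T r^P_i\,dt+\int_0^T\sigma^P_i\,dW^i_t-C^i\Big),\\
J^A_i[C^i,u^i]&:=\int_0^T r^A_i\,dt+\int_0^T\sigma^A_i\,dW^i_t+C^i,
\end{align*}
where
\begin{equation}\label{model}
r^P_i=(\mu_i-\lambda_t)(u^i_t+l_i)+\lambda_tp_i,\qquad
\sigma^P_i=(\mu_i-\lambda_t)\tilde\sigma_i,\qquad
\sigma^A_i=-\mu_i\tilde\sigma_i .
\end{equation}
The agent's running payoff $r^A_i=r^A_i(t,x^i_t,u^i_t)$ is a measurable function with $|r^A_i|\le B_0+B_1|x^i_t|$. The deterministic functions of time $\mu_i,\tilde\sigma_i,\sigma_0$ are bounded, and $l_i,p_i,\nu$ are integrable. This integrability is implicit in \cite{YCT}, where it is needed for the model to be defined.

\subsection{Risk-Limiting Dynamic Contracts}

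Fix $\theta\ne0$, participation payoffs $b_i\in\mathbb R$ and risk shares $S_i\ge0$. For a real random variable $Z$, let
\[
\Phi(Z):=-\frac1\theta\log\E\big[e^{-\theta Z}\big]\in[-\infty,\infty].
\]
The functional $\Phi$ is nondecreasing, and $\Phi(Z+m)=\Phi(Z)+m$ for constants $m$. The contract design problem is
\begin{equation}\label{opt}
V:=\sup_{C,u}\ \Phi\big(J^P[C,u]\big)\quad\text{subject to}\quad
\E[J^A_i]\ge b_i,\quad \Var[J^A_i]\le S_i,\quad i=1,\dots,n .
\end{equation}
Compensations cancel when all payoffs are added. Therefore the surplus
\begin{equation}\label{surplus}
H[u]:=J^P[C,u]+\sum_{i=1}^n\big(J^A_i[C^i,u^i]-b_i\big)
\end{equation}
does not depend on $C$.

Let $\Gamma^i$ be the set of $\mathbb R^{1\times2}$-valued, $\mathcal F^{(i)}_t$-progressively measurable processes $\xi$ with $\E\int_0^T\|\xi_t\|^2dt<\infty$. We use two textbook facts about this set.
\begin{itemize}
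\item[(F1)] Every $\mathcal F^{(i)}_T$-measurable $Y\in L^2$ equals $\E[Y]+\int_0^T\xi_t\,dW^{(i)}_t$ for some $\xi\in\Gamma^i$ (martingale representation \cite[Ch.~V, \S3]{RY}).
\item[(F2)] For $\xi\in\Gamma^i$, we have $\int_0^T\xi_t\,dW^{(i)}_t\in L^4$ if and only if $\int_0^T\|\xi_t\|^2dt\in L^2$ (the Burkholder--Davis--Gundy and Doob inequalities \cite[Ch.~IV, \S4 and Ch.~II, \S1]{RY}).
\end{itemize}

\section{Truncation of the Agents' Payoffs}\label{truncation}

A truncation level for agent $i$ may depend on $W^{(i)}$ only. The first lemma bounds the downside of the whole surplus in terms of the price, which every agent observes.

\begin{lemma}\label{lem:D}
Let $\theta>0$. There is a nonnegative $D\in L^4$, measurable with respect to $W^0$, such that $\E\big[e^{-\theta(H[u]+D)}\big]\le1$ for every $u$.
\end{lemma}

\begin{IEEEproof}
Let $\lambda^*:=\max_{t\le T}\lambda_t$. Up to a bounded deterministic function, $w_t$ equals $e^{-r_0t}M_t$, where $M_t=\int_0^te^{r_0s}\sigma_0\,dW^0_s$ is a Gaussian martingale. Doob's inequality for the submartingales $e^{a|M_t|}$, $a>0$, shows that $\lambda^*$ has all moments.

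By Gronwall's inequality, $x^i$ and hence $r^A_i$ are bounded uniformly in $u$. Put $G_i:=\sigma^P_i+\sigma^A_i=-\lambda_t\tilde\sigma_i$. By \eqref{model}, a large enough constant $c$ gives
\[
D:=c(1+\lambda^*)^2\ \ge\ \sum_{i=1}^n\Big(|b_i|+\int_0^T|r^P_i+r^A_i|\,dt+\frac\theta2\int_0^TG_i^2\,dt\Big).
\]
Thus $-\theta(H[u]+D)\le N_T-\frac12\langle N\rangle_T$, where $N_t:=-\theta\sum_i\int_0^tG_i\,dW^i_s$. The positive local martingale $e^{N-\langle N\rangle/2}$ starts at $1$, so its mean is at most $1$.
\end{IEEEproof}

For $\theta<0$ we simply set $D:=0$. The second lemma is the key step. Its lower truncation level is deep enough for one agent at that level to outweigh all the others.

\begin{lemma}\label{lem:clip}
Fix $u$ and write $H=H[u]$. For real random variables $X^1,\dots,X^n$ and integers $k\ge1$, let
\begin{equation}\label{clip}
X^i_k:=\max\big\{\min\{X^i,k\},\,-nk-D\big\}.
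\end{equation}
Then $\liminf_{k\to\infty}\Phi\big(H-\sum_iX^i_k\big)\ge\Phi\big(H-\sum_iX^i\big)$.
\end{lemma}

\begin{IEEEproof}
If no $X^i$ lies below $-nk-D$, then $X^i_k\le X^i$ for every $i$. Otherwise one $X^i_k$ equals $-nk-D$ and the others are at most $k$, so $\sum_iX^i_k\le-k-D$. With $Z:=H-\sum_iX^i$, in both cases
\[
H-\sum_iX^i_k\ \ge\ Z_k:=\min\{Z,\;H+D+k\}.
\]
If $\theta<0$, then $\Phi(Z_k)\to\Phi(Z)$ by monotone convergence. If $\theta>0$, then Lemma \ref{lem:D} gives $\E[e^{-\theta Z_k}]\le\E[e^{-\theta Z}]+e^{-\theta k}$. Either way the claim follows.
\end{IEEEproof}

\section{Risk-Limiting Dynamic Contract Design}\label{design}

\subsection{Reformulation}

Following \cite{YCT}, we take new controls $\gamma^i,\zeta^i\in\Gamma^i$ and new states
\begin{align*}
dv^i_t&=-r^A_i\,dt-\sigma^A_i\,dW^i_t+\gamma^i_t\,dW^{(i)}_t, & v^i_0&=b_i,\\
dy^i_t&=-\|\gamma^i_t\|^2dt+\zeta^i_t\,dW^{(i)}_t, & y^i_0&=S_i .
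\end{align*}
The terminal value $v^i_T$ is paid as compensation, and $y^i$ records the unused risk budget. The reformulated problem is
\begin{equation}\label{simple}
\bar V:=\sup_{u,\gamma,\zeta}\ \Phi\big(J^P[v_T,u]\big)\quad\text{subject to}\quad y^i_T\ge0\ \text{ a.s.},\quad i=1,\dots,n .
\end{equation}
The last sentence of the following theorem is \cite[Theorem 2]{YCT}.

\begin{theorem}\label{main}
In the setting of Section \ref{setting}, $V=\bar V$, and every feasible triple $(u,\gamma,\zeta)$ of \eqref{simple} gives a feasible contract $(v_T,u)$ of \eqref{opt} with the same objective value. In particular, if $(u,\gamma,\zeta)$ solves \eqref{simple}, then $(v_T,u)$ solves \eqref{opt}.
\end{theorem}

\begin{IEEEproof}
Integrating the equation for $v^i$ and using \eqref{surplus}, we obtain for every triple
\begin{equation}\label{identity}
J^A_i[v^i_T,u^i]=b_i+\int_0^T\gamma^i_t\,dW^{(i)}_t,\qquad
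J^P[v_T,u]=H[u]-\sum_i\int_0^T\gamma^i_t\,dW^{(i)}_t .
\end{equation}
If the triple is feasible, agent $i$'s payoff therefore has mean $b_i$ and variance $\E\int_0^T\|\gamma^i_t\|^2dt=S_i-\E[y^i_T]\le S_i$. So $(v_T,u)$ is feasible for \eqref{opt}. Its objective value is the same by definition, and hence $\bar V\le V$.

Conversely, let $(C,u)$ be any feasible contract, and let $X^i:=J^A_i[C^i,u^i]-\E[J^A_i[C^i,u^i]]$. By \eqref{surplus} and the participation constraints, $J^P[C,u]\le H[u]-\sum_iX^i$. The truncation $X^i_k$ in \eqref{clip} is $\mathcal F^{(i)}_T$-measurable, tends to $X^i$ pointwise, and satisfies $|X^i_k|\le\min\{|X^i|,\,nk+D\}$. Consequently,
\[
X^i_k\in L^4,\qquad \Var[X^i_k]\le\E[(X^i)^2]\le S_i,\qquad m_k:=\sum_i\E[X^i_k]\to0 .
\]
Fix $k$. By (F1), then (F2), then (F1) again, there are $\gamma^i,\zeta^i\in\Gamma^i$ with
\begin{equation}\label{rep}
X^i_k=\E[X^i_k]+\int_0^T\gamma^i_t\,dW^{(i)}_t,\qquad
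\int_0^T\|\gamma^i_t\|^2dt=\Var[X^i_k]+\int_0^T\zeta^i_t\,dW^{(i)}_t ,
\end{equation}
where the second constant is identified by It\^o's isometry. Then $y^i_T=S_i-\Var[X^i_k]\ge0$, so $(u,\gamma,\zeta)$ is feasible, and \eqref{identity} gives
\[
\bar V\ \ge\ \Phi\Big(H[u]-\sum_iX^i_k\Big)+m_k .
\]
Letting $k\to\infty$ and applying Lemma \ref{lem:clip} yields $\bar V\ge\Phi\big(J^P[C,u]\big)$. Hence $\bar V\ge V$.
\end{IEEEproof}

The theorem is informative even if neither supremum is attained. When the common value is finite, an $\varepsilon$-optimal triple gives an $\varepsilon$-optimal contract, under which agent $i$'s expected payoff is exactly $b_i$.

\subsection{Role of the Truncation}

Nothing in this subsection is used in the proof above.

Suppose first that \eqref{simple} is modified to allow every $\zeta^i$ whose stochastic integral is a martingale, as in \cite{BGMP}. Every martingale of a Brownian filtration is such an integral \cite[Ch.~V, \S3]{RY}. Thus \eqref{rep} holds with $X^i$ in place of $X^i_k$, and the proof of Theorem \ref{main} needs neither Section \ref{truncation} nor (F2). This is the standard argument of \cite{BET}, and it does not use the form \eqref{model} of the payoffs.

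The problem in \cite{YCT}, however, requires $\zeta^i\in\Gamma^i$. Feasibility then forces
\[
0\le\int_0^T\|\gamma^i_t\|^2dt\le S_i+\int_0^T\zeta^i_t\,dW^{(i)}_t\in L^2 .
\]
By (F2) and \eqref{identity}, every feasible triple gives each agent a payoff in $L^4$. A contract whose payoff lies in $L^2\setminus L^4$ thus comes from no feasible triple. The proof in \cite{YCT} associates such a triple with an optimal contract without establishing a fourth moment. Lemma \ref{lem:clip} removes the need for one.

Our proof uses \eqref{model} only in Lemma \ref{lem:D}. Theorem \ref{main} therefore holds for any well-defined running payoffs and volatilities when $\theta<0$. When $\theta>0$, it holds whenever the conclusion of Lemma \ref{lem:D} does, even with $D$ depending on $u$. Some such condition is necessary, as the following example outside the model \eqref{model} shows.

\begin{example}
Let $n=1$, $T=5$, $\theta=1$ and $b=0$, where we drop the agent index. Take $w=W^0$, $\mathcal U=[0,1]$, $dx_t=u_t\,dt$, $x_0=0$ and $r^A=\sigma^A=\sigma^P=0$. The variable $Y:=\int_4^5e^{w_t^2/25}dt$ lies in $L^2$, since $2t/25\le2/5<1/2$. Given $\mathcal F_1$, the variable $A:=\int_4^5w_t\,dt$ is Gaussian with variance $10/3$, and $Y\ge e^{A^2/25}$ by Jensen's inequality. Since $\frac4{25}\cdot\frac{10}3>\frac12$, we have $\E[Y^4\mid\mathcal F_1]=\infty$ a.s. Set $S:=\Var[Y]$, $c:=\E[Y]+1$ and
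\[
r^P:=x_t\big(c-e^{w_t^2/25}\big)\mathbf 1_{\{t\ge4\}}-c\,u_t\mathbf 1_{\{t\ge1\}} .
\]
As $x$ is nondecreasing, $H[u]\le x_1(c-Y)$, with equality if $u$ vanishes after time $1$.

Consider a feasible triple with value greater than $-\infty$, and let $X:=\int_0^5\gamma_t\,dW^{(1)}_t$. Then $X\in L^4$ and $\E[e^{X-H[u]}]<\infty$, so
\[
0\le x_1Y\le c+(X-H[u])_++|X|\in L^4 .
\]
This forces $x_1=0$ a.s. Hence $H[u]\le0$, and the value is at most $\Phi(-X)\le0$ by Jensen's inequality. The zero triple, whose value is $0$, therefore solves \eqref{simple}. Yet the contract $u=\mathbf 1_{[0,1)}$, $C=\E[Y]-Y$ is feasible for \eqref{opt} and pays the principal exactly $1$.
\end{example}

\section{Conclusions}

In the load control model of \cite{YCT}, the reformulation theorem follows from one truncation inequality and textbook martingale theory. Clipping the agents' payoffs at unequal levels preserves their variance bounds, costs the principal nothing in the limit, and provides the fourth moments that the reformulated problem requires. The argument gives equality of the two values without assuming that either is attained. It does not address the existence of optimizers or the associated Hamilton--Jacobi--Bellman equation.

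\end{document}
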